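# The Price of Adaptation in Tensor Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for a linear form of a low-rank tensor, including the online interval of Wen, Sun and Zhang, are justified under an alignment condition between the form and the unknown tensor. We ask how far this condition can be removed. Our benchmark at a given tensor is the shortest length that any honest interval can have there. The price of adaptation is the best worst-case ratio to this benchmark that a single interval can achieve. In the rank-one model the price is bounded for matrices, but for tensors of order $m\ge3$ it grows polynomially in the dimension $p$. For a Gaussian form supported on a block, it has exact order $p^{1/2-1/m}$. For a tensor ring form it is at least of order $p^{m(m-2)/(8(m-1))}$, which is $p^{3/16}$ at order three. No form costs more than order $p^{(m-2)/4}$. The lower bounds apply to all procedures and every fixed Tucker rank, and they persist however large the sample size and the signal become.

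## 1 Introduction

A retailer who models purchases by a low-rank tensor regression often wants to know whether some group of products, actions and time slots has any effect. The question concerns a linear form $\langle\mathcal T,\mathcal H\rangle$ of the coefficient tensor, with $\mathcal H$ supported on a block of cells. Wen, Sun and Zhang (2023) answer such questions online. Their interval has length of order $\sigma S_{\mathcal H}/\sqrt n$, where $S_{\mathcal H}$ is the norm of the projection of $\mathcal H$ on the tangent space at $\mathcal T$.

Their guarantee needs $S_{\mathcal H}$ to be large enough relative to $\mathcal H$. This alignment condition involves the unknown tensor, and it fails when the block is nearly inert, which is the case the retailer wants to examine. One would like an interval that is always valid and, at each tensor, about as short as validity allows.

**Our contributions:** We show that such an interval exists for rank-one matrices and does not exist for tensors of order $m\ge3$. Throughout, the rank, the design distribution and the noise level are known.

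1. *Upper limit.* In the rank-one model, one interval is within a factor $O(p^{(m-2)/4})$ of the benchmark for every form. Under the alignment condition, the length of Wen, Sun and Zhang is optimal at each tensor up to a constant (Theorem 3.1).
2. *Exact price for typical forms.* For a Gaussian form on a block, the price is of order $p^{1/2-1/m}$ (Theorem 4.1).
3. *Harder forms.* A tensor ring form costs at least order $p^{m(m-2)/(8(m-1))}$ (Theorem 4.2). The worst-case exponent thus grows linearly in $m$, and we determine it within a factor of two.
4. *Limits of first-order length.* There is a set of tensors at each of which length $\sigma S_{\mathcal H}/\sqrt n$ is attainable, although every single interval misses it by a polynomial factor somewhere in the set (Corollary 4.1). The lower bounds extend to every fixed Tucker rank (Corollary 4.2).

The main results are Theorems 4.1 and 4.2. We do not determine the worst-case exponent exactly. At order three it lies between $3/16$ and $1/4$.

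## 2 Related Literature

**Inference for Low-Rank Tensors.** Normal approximations for linear forms were obtained by Xia and Yuan (2021) for matrices, and for tensors by Xia, Zhang and Zhou (2022), Wen, Sun and Zhang (2023), Ma and Xia (2024), and Xu, Chen and Han (2025). Ma and Xia prove a Cramér–Rao bound under an alignment condition, and Xu, Chen and Han obtain intervals of minimax length. These results concern the regime in which the tangent term governs the error. We study what happens outside it.

**Adaptive Confidence Intervals.** The benchmark at a single parameter comes from Cai, Low and Xia (2013), who attain it up to a constant under shape constraints. In the non-adaptation results of Low (1997) and Cai and Guo (2017), honesty forces every interval to be long at a given easy parameter, so the benchmark itself is long. Our obstruction is different: the benchmark is short at every parameter under consideration, but cannot be attained at all of them together. We know of no earlier polynomial lower bound of this kind for low-rank models.

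**Degenerate Functionals.** Drton and Xiao (2016) and Bei and Navjeevan (2026) study inference where the gradient of a functional vanishes, with the dimension fixed. The price studied here is bounded in fixed dimension.

Our proofs use several established tools: the second moment method (Ingster and Suslina, 2003), its application to spiked tensors (Perry, Wein and Bandeira, 2020), and the reconstruction of a tensor from its fibers (Zhang, 2019). The tensor ring format is that of Zhao et al. (2016). Our norm estimate for it is in the spirit of Aubrun, Szarek and Werner (2010).

## 3 Honest Intervals for Low-Rank Tensors

### 3.1 Model and Benchmark

Fix $m\ge2$. Tensors have $m$ indices, each in $\{0,1,\dots,p\}$. We observe
$$y_i=\langle\mathcal X_i,\mathcal T\rangle+\xi_i,\qquad i=1,\dots,n.$$
The letters $K$ and $c$ denote positive constants that depend only on $m$.

**Assumption 3.1.**

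1. The entries of the $\mathcal X_i$ are i.i.d. $N(0,1)$. The $\xi_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design, and $\sigma$ is known.
2. The tensor $\mathcal T$ has rank at most one.
3. We have $p\ge K_0$ and $n\ge K_0p^2$, for a sufficiently large $K_0=K_0(m)$.

This is a favorable case of the setting of Wen, Sun and Zhang, whose inference theory also needs $n\gtrsim p^2$ when the signal-to-noise ratio is of constant order.

Fix $\mathcal H\ne0$. An interval $I$ may be any randomized function of the whole sample. It is *honest* if $\mathbb P_{\mathcal T}(\langle\mathcal T,\mathcal H\rangle\in I)\ge0.95$ for every $\mathcal T$ of rank at most one. Let $\operatorname{len}_{\mathcal T}(I)$ be its median length under $\mathcal T$. Define
$$L(\mathcal T,\mathcal H)=\inf_{I\text{ honest}}\operatorname{len}_{\mathcal T}(I),\qquad \operatorname{Price}(\mathcal H)=\inf_{I\text{ honest}}\ \sup_{\|\mathcal T\|_{\rm F}\ge\sigma}\frac{\operatorname{len}_{\mathcal T}(I)}{L(\mathcal T,\mathcal H)}.$$
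The interval in the first infimum may be tuned to $\mathcal T$, provided it is valid everywhere. The interval in the second must serve all $\mathcal T$.

### 3.2 An Interval for Every Form

Write $\mathcal T=\lambda u_1\otimes\dots\otimes u_m$ with unit vectors $u_k$, and put $\Lambda=\sqrt n\,\lambda/\sigma$. For $J\subseteq[m]$, let $\mathcal H_J$ be $\mathcal H$ contracted with $u_k$ in every mode $k\notin J$. Then
$$S_{\mathcal H}^2=\mathcal H_\emptyset^2+\sum_k\|(\mathbf I-u_ku_k^\top)\mathcal H_{\{k\}}\|^2 .$$
Set
$$W=\sum_{J\ne\emptyset}\Lambda^{1-|J|}\|\mathcal H_J\|_{\rm F}.$$
The terms of $W$ with $|J|=1$ add up to order $S_{\mathcal H}$.

**Theorem 3.1.** *Under Assumption 3.1, there is an honest interval $I_1$ such that, whenever $\lambda\ge\sigma$,*
$$\operatorname{len}_{\mathcal T}(I_1)\le K\frac{\sigma W}{\sqrt n},\qquad L(\mathcal T,\mathcal H)\ge c\frac{\sigma}{\sqrt n}\max\{S_{\mathcal H},\,p^{-(m-2)/4}W\}.$$
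*In particular, $\operatorname{Price}(\mathcal H)\le Kp^{(m-2)/4}$.*

For $m=2$ the price is therefore bounded. For $m=3$, the alignment condition in Assumption 4.1 of Wen, Sun and Zhang reads
$$S_{\mathcal H}\gtrsim\max_k\{\|\mathcal H\|_{\rm F}/p,\ \|\mathcal H\times_ku_k^\top\|_{\rm F}/\sqrt p\}.$$
Since $\Lambda\ge\sqrt p$, it gives $W\asymp S_{\mathcal H}$ and hence $L\asymp\sigma S_{\mathcal H}/\sqrt n$.

## 4 Inference Without Alignment

Call $\mathcal H$ the *block form* of an array $C\in(\mathbb R^p)^{\otimes m}$ if it equals $C$ on $[p]^m$ and vanishes when any index is $0$.

### 4.1 Gaussian Forms

**Theorem 4.1.** *Let $m\ge3$, and let $C$ have i.i.d. $N(0,1)$ entries. With probability at least $0.99$ over $C$, its block form satisfies*
$$c\,p^{1/2-1/m}\le\operatorname{Price}(\mathcal H)\le K\,p^{1/2-1/m}$$
*for all $n$ allowed by Assumption 3.1.*

The exponent has a simple source. Suppose each $u_k$ has a component of norm $R/\Lambda$ inside the block, with $p^{1/4}\le R\le\sqrt p$. These components are too small to be estimated. A guess for them can still be verified to accuracy $p^{1/4}/\Lambda$.

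In units of $\sigma\Lambda^{1-m}/\sqrt n$, verifying a guess gives length $pR^{m-2}$. Without a guess, one can bound the form by $\sqrt p\,R^m$ or estimate it with error $p^{m/2}$. These two options meet at $R^2=p^{1-1/m}$, and the proof shows that nothing does better there.

### 4.2 Tensor Ring Forms

Let $d=\lceil p^{(3m-4)/(4m-4)}\rceil$. Let $G_k(i)$, for $k\in[m]$ and $i\in[p]$, be independent $d\times d$ matrices with i.i.d. $N(0,1)$ entries. Define
$$C_{i_1\dots i_m}=\operatorname{tr}\big(G_1(i_1)G_2(i_2)\cdots G_m(i_m)\big).\tag{1}$$

**Theorem 4.2.** *Let $m\ge3$. With probability at least $0.99$, the block form of (1) satisfies*
$$\operatorname{Price}(\mathcal H)\ge c\,p^{\gamma_m},\qquad \gamma_m=\frac{m(m-2)}{8(m-1)},$$
*for all $n$ allowed by Assumption 3.1.*

The array (1) is large on a family of inputs indexed by $m$ vectors in $\mathbb R^d$. This family is rich enough to hide in the noise. At a typical input, on the other hand, the derivatives of the form are small enough to keep the benchmark short. The value of $d$ balances the second derivative against the $m$-th.

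In both theorems, the lower bound remains true when the supremum in the price is restricted to $\lambda\le\|\mathcal T\|_{\rm F}\le2\lambda$, for any $\lambda\ge\sigma$. A stronger signal or a larger sample therefore does not help.

### 4.3 Consequences

One might hope to replace alignment by the weakest possible requirement, namely that length $\sigma S_{\mathcal H}/\sqrt n$ be attainable at the true tensor. This is not enough.

**Corollary 4.1.** *Let $m\ge3$ and $\lambda\ge\sigma$. Under Assumption 3.1, there are a form $\mathcal H$ and a set $\mathcal N$ of rank-one tensors with norms in $[\lambda,2\lambda]$ such that:*

1. *$L(\mathcal T,\mathcal H)\asymp\sigma S_{\mathcal H}/\sqrt n$ at every $\mathcal T\in\mathcal N$;*
2. *every honest $I$ has $\operatorname{len}_{\mathcal T}(I)\ge c\,p^{\gamma_m}\sigma S_{\mathcal H}/\sqrt n$ at some $\mathcal T\in\mathcal N$.*

**Corollary 4.2.** *Fix $r\ge2$ and add $r-1$ indices to each mode, on which $\mathcal H$ vanishes. Require honesty over all tensors of Tucker rank at most $(r,\dots,r)$. Take the supremum in the price over tensors of rank exactly $(r,\dots,r)$ with $\lambda_{\min}\ge\sigma$ and condition number at most $2$. Then the lower bounds of Theorems 4.1 and 4.2 still hold, with constants depending on $m$ and $r$.*

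**Remark 4.1.** The lower bounds cover online and offline procedures alike. The upper bounds are proved for rank one only. They use a least squares pilot, and we make no claim about their running time or memory.

---

# Supplementary Material

- Section A collects notation and standard facts.
- Sections B, C and D prove Theorems 3.1, 4.1 and 4.2.
- Section E proves the corollaries.
- Section F proves the technical lemmas.

## A Notation and Standard Facts

From now on, tensors and lengths are measured in units of $\sigma/\sqrt n$. The parameter is $\Theta=\sqrt n\,\mathcal T/\sigma$, its norm is $\Lambda$, and the target is $\langle\Theta,\mathcal H\rangle$. The condition $\lambda\ge\sigma$ becomes $\Lambda\ge\sqrt n$, which implies $\Lambda\ge\sqrt{K_0}\,p$. The constant $K_0$ is chosen last.

We write $A(a_1,\dots,a_j)=\langle A,a_1\otimes\dots\otimes a_j\rangle$, and $\|A\|_{\rm inj}$ for its supremum over unit vectors. The letter $Z$ denotes a standard Gaussian array. Put $\nu=1/(2\sqrt m)$. Put $\kappa_J=1$ if $|J|=1$, and $\kappa_J=p^{|J|/4}$ if $|J|\ge2$.

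**(F1)** The supremum of the norm of a multilinear map of at most $m$ unit vectors is at most twice its maximum over a product of $1/(2m)$-nets. This product can be chosen with at most $e^{Kp}$ points. In particular, $\|Z\|_{\rm inj}\le K\sqrt p$ with probability at least $1-e^{-p}$.

**(F2)** If $x,x'$ are i.i.d., the $\chi^2$-divergence of the law of $x+\nu Z$ from that of $\nu Z$ is $\mathbb E e^{\langle x,x'\rangle/\nu^2}-1$. Also, $\mathrm{TV}\le\sqrt{\chi^2}/2$.

**(F3)** If $\eta$ is the centered average of $N$ independent signs, then $\mathbb Ee^{\theta N\eta^2}\le(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$. This follows from Hoeffding's lemma.

**(F4)** (Carbery and Wright, 2001.) If $Q\neq0$ is a real polynomial of degree at most $q$ in a log-concave random vector, then $\mathbb P(|Q|\le\varepsilon(\mathbb EQ^2)^{1/2})\le K_q\,\varepsilon^{1/q}$.

## B Proof of Theorem 3.1

### B.1 Step 1: reduction to Gaussian noise

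Given $\Lambda u_1\otimes\dots\otimes u_m$ and $x=(x_1,\dots,x_m)$, define
$$\Theta(x)=\Lambda\bigotimes_k(u_k+x_k/\Lambda).$$
Then
$$\langle\Theta(x),\mathcal H\rangle=\sum_J\Lambda^{1-|J|}\mathcal H_J(x_J).\tag{2}$$

**Lemma B.1.**

*(a) There is a randomized statistic $Y$ whose law is within total variation $0.001$ of $N(\Theta,8\mathbf I)$, for every $\Theta$ of rank at most one.*

*(b) Let $\Lambda\ge\sqrt n$. There is a Markov kernel, not depending on $x$, that maps $x+\nu Z$ to a sample within total variation $0.001$ of the data under $\Theta(x)$, whenever $\max_k\|x_k\|\le\sqrt p$.*

Proof in Section F.1.

**Lemma B.2.** *If $\Lambda\ge\sqrt n$, then*
$$c\max_{J\ne\emptyset}p^{-(|J|-2)_+/4}\Lambda^{1-|J|}\|\mathcal H_J\|_{\rm F}\ \le\ L\ \le\ K\sum_{J\ne\emptyset}\kappa_J\Lambda^{1-|J|}\|\mathcal H_J\|_{\rm inj}.$$

Proof in Section F.2. The left inequality gives the lower bound on $L$ in the theorem.

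### B.2 Step 2: construction of the interval

By Lemma B.1(a), we may assume $Y\sim N(\Theta,8\mathbf I)$, at a cost of $0.001$ in probability. Split $Y$ into $m+2$ independent copies with law $N(\Theta,s_0^2\mathbf I)$, where $s_0^2=8(m+2)$. Below, the constants are chosen so that the exceptional events have total probability at most $0.005$.

Let $\widehat\Lambda v_1\otimes\dots\otimes v_m$, with unit $v_k$, be a best rank-one approximation of the first copy. A difference $\Delta$ of two rank-one tensors is a sum of at most $2^m$ orthogonal rank-one tensors. Hence
$$|\langle Z,\Delta\rangle|\le2^{m/2}\|Z\|_{\rm inj}\|\Delta\|_{\rm F}.\tag{3}$$
By optimality, (3) and (F1), the approximation is within $K\sqrt p$ of $\Theta$.

If $\widehat\Lambda<\sqrt n/2$, report $\mathbb R$. Outside the exceptional event, this happens when $\Lambda\le\sqrt n/4$ and does not happen when $\Lambda\ge\sqrt n$. So assume $\Lambda>\sqrt n/4$. Then $\prod_k|\langle u_k,v_k\rangle|\ge1/2$.

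Let $t=\Theta(v_1,\dots,v_m)$, and let $A_k$ be $\Theta$ contracted with $v_l$ for all $l\ne k$. Then $A_k$ is a multiple of $u_k$, both $|t|$ and $\|A_k\|$ lie in $[\Lambda/2,\Lambda]$, and
$$\Theta=t^{1-m}A_1\otimes\dots\otimes A_m.$$
The other copies provide $\hat t=t+s_0z_0$ and $\widehat A_k=A_k+s_0z_k$, with independent standard Gaussian $z_0,\dots,z_m$. Set
$$\hat h=\hat t^{\,1-m}\mathcal H(\widehat A_1,\dots,\widehat A_m),\qquad \widehat W^2=\hat t^{\,2-2m}\sum_{J\ne\emptyset}\big\|\mathcal H\times_{k\notin J}\widehat A_k^\top\big\|_{\rm F}^2 .$$

### B.3 Step 3: coverage and length

Expanding in the $z_k$ gives orthogonal terms, so
$$\mathbb E\big[\mathcal H(\widehat A)-\mathcal H(A)\big]^2=\sum_{J\ne\emptyset}s_0^{2|J|}\big\|\mathcal H\times_{k\notin J}A_k^\top\big\|_{\rm F}^2\asymp\Lambda^{2m-2}W^2 .$$
On the event $|\hat t-t|\le K$, we have
$$|\hat t^{\,1-m}\mathcal H(A)-\langle\Theta,\mathcal H\rangle|\le K|\mathcal H_\emptyset|\le KW.$$
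Chebyshev's inequality now gives $|\hat h-\langle\Theta,\mathcal H\rangle|\le KW$.

The sum in $\widehat W^2$ is a nonnegative polynomial of degree at most $2m$ in the $z_k$. By the same expansion, its mean is of order $\Lambda^{2m-2}W^2$. Markov's inequality and (F4) give $\widehat W\asymp W$.

Thus $I_1=[\hat h-K\widehat W,\hat h+K\widehat W]$ covers with probability at least $0.99$. When $\Lambda\ge\sqrt n$, its length is at most $KW$ with probability at least $0.99$. ∎

## C Proof of Theorem 4.1

### C.1 Step 1: a comparison lemma

For the lower bounds we take $u_k=e_0$, and $x_k\in\mathbb R^p$ supported on the block. For the block form of $C$,
$$\langle\Theta(x),\mathcal H\rangle=\Lambda^{1-m}C(x).$$
Let $C_J(x)$ be $C$ contracted with $x_k$ for $k\notin J$, and put
$$U_C(x)=\sum_{J\ne\emptyset}\kappa_J\|C_J(x)\|_{\rm inj}.$$
If $\max_k\|x_k\|\le\sqrt p$, then $\Lambda\le\|\Theta(x)\|_{\rm F}\le2\Lambda$. The $k$-th unit factor of $\Theta(x)$ has block component equal to $x_k/\Lambda$ times a scalar in $(0,1]$. So Lemma B.2 gives
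$$L(\Theta(x),\mathcal H)\le K\Lambda^{1-m}U_C(x).\tag{4}$$

**Lemma C.1.** *Let a random element $\omega$ determine $C$. Let $\mathbb P_0$ and $\mathbb P_1$ be laws of $(\omega,x)$ with equivalent $\omega$-marginals, and let $\delta=10^{-5}$. Suppose that, for some $D,\ell>0$:*

1. *the two laws of $(\omega,x+\nu Z)$ are within total variation $\delta$;*
2. *$\mathbb P_0(\max_k\|x_k\|\le\sqrt p,\ C(x)\le D/3,\ U_C(x)\le\ell)\ge1-\delta$;*
3. *$\mathbb P_1(\max_k\|x_k\|\le\sqrt p,\ C(x)\ge2D/3)\ge1-\delta$.*

*Then the following holds with $\mathbb P_0$-probability at least $0.995$ over $\omega$. For every $\Lambda\ge\sqrt n$ and every honest $I$, some $x$ in the event of condition 2 has $\operatorname{len}_{\Theta(x)}(I)\ge\Lambda^{1-m}D/3$. In particular, by (4), $\operatorname{Price}(\mathcal H)\ge cD/\ell$.*

Proof in Section F.3.

### C.2 Step 2: the lower bound

Let $R^2=p^{1-1/m}$ and $\beta^2=c_0p$, with $c_0$ small. Draw $a_1,\dots,a_m$ independently and uniformly from $\{\pm p^{-1/2}\}^p$, and put $x_k=Ra_k$. Take $\omega=C$. Under $\mathbb P_0$, let $C$ be standard Gaussian and independent of $x$. Under $\mathbb P_1$, add $\beta a_1\otimes\dots\otimes a_m$ to it.

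*Condition 1.* The observation $Y=x+\nu Z$ has the same law in both cases. Apply (F2) conditionally on $Y$. The divergence between the two laws of $(C,Y)$ satisfies
$$1+\chi^2=\mathbb E\exp\Big(\beta^2\prod_k\langle a_k,a_k'\rangle\Big),$$
where $a,a'$ are independent draws from the posterior given $Y$.

Unconditionally, the signs $p\,a_{ki}a'_{ki}$ are i.i.d. With $\mu=R/\sqrt p$, their mean is
$$q=\mathbb E\tanh^2(\mu Y_{ki}/\nu^2)\le\mu^2(\mu^2+\nu^2)/\nu^4\le Kp^{-1/m}.$$
Write $\langle a_k,a_k'\rangle=q+\eta_k$, so that $|\eta_k|\le2$. Then
$$\prod_k|q+\eta_k|\le\frac1m\sum_k|q+\eta_k|^m\le K\Big(p^{-1}+\sum_k\eta_k^2\Big).$$
By (F3),
$$1+\chi^2\le e^{Kc_0}(1-2Kc_0)^{-m/2}.$$
Condition 1 therefore holds for small $c_0$.

*Conditions 2 and 3.* The variable $C(x)/R^m$ is $N(0,1)$ under $\mathbb P_0$ and $N(\beta,1)$ under $\mathbb P_1$. Take $D=\beta R^m$. Under $\mathbb P_0$, (F1) gives $\|C_J(x)\|_{\rm inj}\le K\sqrt p\,R^{m-|J|}$. Since $p^{1/4}\le R\le\sqrt p$,
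$$U_C(x)\le K\sqrt p\Big(R^{m-1}+\sum_{j\ge2}p^{j/4}R^{m-j}\Big)\le KpR^{m-2}=:\ell.$$
Lemma C.1 gives
$$\operatorname{Price}(\mathcal H)\ge cR^2/\sqrt p=c\,p^{1/2-1/m}.$$

### C.3 Step 3: the upper bound

With probability tending to one, $\|C\|_{\rm inj}\le K\sqrt p$ and
$$\|C_J(a)\|_{\rm F}\asymp p^{|J|/2}\quad\text{for all }|J|\ge2\text{ and all unit }a_k.\tag{5}$$
To prove (5), fix $a$. The norm is a chi variable with $p^{|J|}\ge p^2$ degrees of freedom, so it lies in $[\frac12,\frac32]\,p^{|J|/2}$ except with probability $2e^{-cp^2}$. Take a union bound over a product of $1/(16m)$-nets. Multilinearity then gives the upper bound $3p^{|J|/2}$ and the lower bound $(\frac12-\frac3{16})p^{|J|/2}$ for all $a$.

Fix such a $C$, and let $\Pi$ delete coordinate $0$. For any $\Theta$, put $R_k=\Lambda\|\Pi u_k\|$ and $\bar R_k=\max(R_k,p^{1/4})$. Then
$$|\langle\Theta,\mathcal H\rangle|\le K\sqrt p\,\Lambda^{1-m}\prod_k\bar R_k .$$

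With the statistics of Section B.2, define
$$\widehat R_k^2=\big(\|\Pi\widehat A_k\|^2-s_0^2p\big)_++\sqrt p .$$
The expression in parentheses has mean $\|\Pi A_k\|^2\in[R_k^2/4,R_k^2]$ and standard deviation at most $K(R_k+\sqrt p)$. Hence $\widehat R_k\asymp\bar R_k$ for all $k$, outside an event of probability $0.001$.

Let $I_2$ be centered at zero with half-length $K\sqrt p\,|\hat t|^{1-m}\prod_k\widehat R_k$, again reporting $\mathbb R$ if $\widehat\Lambda<\sqrt n/2$. It covers with probability at least $0.99$. Therefore $I_1\cap I_2$ is honest.

To bound the length, let $\Lambda\ge\sqrt n$ and order the modes so that $R_1\ge\dots\ge R_m$. Put
$$B=\Lambda^{1-m}p\,\bar R_1\cdots\bar R_{m-2},\qquad\rho=\bar R_{m-2}.$$
By (5), for $|J|\ge2$,
$$\Lambda^{1-|J|}\|\mathcal H_J\|_{\rm F}\asymp\Lambda^{1-m}p^{|J|/2}\prod_{k\notin J}R_k.\tag{6}$$
Apply the lower bound of Lemma B.2 with $J=\{m-1,m\}\cup\{k:R_k<p^{1/4}\}$. By (6), it gives $L\ge cB$.

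The terms of $W$ with $|J|\le2$ are at most $KL$, again by Lemma B.2. By (6), a term with $|J|=j\ge3$ is at most $KB(\sqrt p/\rho)^{j-2}$. So, with probability at least $0.97$,
$$|I_1|\le KL\max\{1,(\sqrt p/\rho)^{m-2}\},\qquad |I_2|\le KL\,\rho^2/\sqrt p .$$
Use the first bound if $\rho^2\ge p^{1-1/m}$ and the second otherwise. In both cases, $|I_1\cap I_2|\le Kp^{1/2-1/m}L$. ∎

## D Proof of Theorem 4.2

We apply Lemma C.1 with $\omega=(G_k(i))_{k,i}$. Mode indices are cyclic. Write $G_k[a]=\sum_ia_iG_k(i)$, so that
$$C(x)=\operatorname{tr}\big(G_1[x_1]\cdots G_m[x_m]\big).$$
The choice of $d$ gives
$$\sqrt p\le d\le2p^{3/4},\qquad pd^{m-1}\le Kp^{3m/4}.\tag{7}$$

### D.1 Step 1: two indistinguishable laws

Let $s^2=c_0d/p$, with $c_0$ small, and put $x_k=sg_k$.

- Under $\mathbb P_0$, the $g_k\sim N(0,\mathbf I_p)$ are independent of each other and of $\omega$.
- Under $\mathbb P_1$, draw $w_1,\dots,w_m$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, independently of $\omega$. Put $E_k=w_kw_{k+1}^\top$ and $g_k(i)=\langle G_k(i),E_k\rangle$.

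The law of $\omega$ is the same in both cases. Let $Y=x+\nu Z$ and $\varrho^2=s^2/(s^2+\nu^2)$. Given $w$, the pairs
$$\big(G_k(i),\ Y_{ki}/\sqrt{s^2+\nu^2}\big)$$
are independent and Gaussian, with standard marginals. Their cross-covariance is $\varrho E_k$ under $\mathbb P_1$ and zero under $\mathbb P_0$.

Let $\phi_v$ be the density ratio of such a pair with cross-covariance $v$ to the pair with cross-covariance zero. Gaussian integration gives $\mathbb E_0\phi_v\phi_{v'}=(1-\langle v,v'\rangle)^{-1}$. Let $w'$ be an independent copy of $w$, and put $\eta_k=\langle w_k,w_k'\rangle$. Using $\varrho^2\le1/2$ and (F3),
$$1+\chi^2=\mathbb E\prod_k(1-\varrho^2\eta_k\eta_{k+1})^{-p}\le\mathbb E\exp\Big(2p\varrho^2\sum_k\eta_k^2\Big)\le(1-4c_0/\nu^2)^{-m/2}.$$
Condition 1 holds for small $c_0$.

### D.2 Step 2: separation of the values

Under both laws, $\|g_k\|=\sqrt p\,(1+o_{\mathbb P}(1))$. So $\|x_k\|=\sqrt{c_0d}\,(1+o_{\mathbb P}(1))$, which is at most $\sqrt d$ with probability tending to one.

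Let $N_1,\dots,N_m$ be independent standard Gaussian $d\times d$ matrices, independent of $(g,w)$. For a fixed matrix $M$,
$$\mathbb E\operatorname{tr}(N_kM)^2=\|M\|_{\rm F}^2,\qquad\mathbb E\|N_kM\|_{\rm F}^2=d\|M\|_{\rm F}^2,\qquad\|E_kM\|_{\rm F}\le\|M\|_{\rm F}.$$
For $J\ne\emptyset$, let $\tau_J$ be the trace of the product that has $N_k$ in positions $k\in J$ and $E_k$ elsewhere. Since $\|\mathbf I_d\|_{\rm F}^2=d$, these relations give $\mathbb E\tau_J^2\le d^{|J|}$.

Under $\mathbb P_0$, we can represent $G_k[x_k]$ as $\|x_k\|N_k$. Hence $C(x)=O_{\mathbb P}(d^m)$.

Under $\mathbb P_1$, split $G_k(i)$ into $g_k(i)E_k$ and its independent orthogonal part. This gives the representation
$$G_k[x_k]=\|x_k\|(b_kE_k+N_k),\qquad b_k=\|g_k\|-\langle N_k,E_k\rangle=\sqrt p\,(1+o_{\mathbb P}(1)).$$
Since $\operatorname{tr}(E_1\cdots E_m)=1$ and $d=o(p)$,
$$C(x)=\prod_k\|x_k\|\Big(\prod_kb_k+\sum_{J\ne\emptyset}\tau_J\prod_{k\notin J}b_k\Big)=(c_0dp)^{m/2}(1+o_{\mathbb P}(1)).$$
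Take $D=(c_0dp)^{m/2}$. Then condition 3 holds, and $C(x)=o_{\mathbb P}(D)$ under $\mathbb P_0$.

### D.3 Step 3: the benchmark under $\mathbb P_0$

Let $\bar x_k=x_k/\|x_k\|$. We claim that, with probability tending to one, for all $J$ with $|J|=j\ge1$,
$$\|C_J(\bar x)\|_{\rm inj}\le K\big(\sqrt p\,d^{m/2}+p^{j/2}d^{(m-j)/2}\big).\tag{8}$$

Condition on $x$ and on the matrices $N_k=G_k[\bar x_k]$ for $k\notin J$. With probability tending to one, these have operator norm at most $3\sqrt d$. Fix unit vectors $a_k$ for $k\in J$, and put $N_k=G_k[a_k]$. These are independent standard Gaussian matrices.

For any prescribed $K'$ and a fixed matrix $M$, Gaussian concentration gives a constant $K$ such that, except with probability $e^{-K'p}$,
$$\|N_k\|_{\rm op}\le K\sqrt p,\qquad\|N_kM\|_{\rm F}\le\sqrt d\,\|M\|_{\rm F}+K\sqrt p\,\|M\|_{\rm op},\qquad|\operatorname{tr}(N_kM)|\le K\sqrt p\,\|M\|_{\rm F}.$$

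By cyclicity of the trace, assume $1\in J$. Build $M=N_2\cdots N_m$ from the right, starting from $\mathbf I_d$. After $i$ factors, of which $l$ are indexed by $J$, induction gives
$$\|M\|_{\rm op}\le Kp^{l/2}d^{(i-l)/2},\qquad\|M\|_{\rm F}\le K\big(d^{(i+1)/2}+p^{l/2}d^{(i-l)/2}\big).$$
Indeed, a factor outside $J$ multiplies both norms by at most $3\sqrt d$. For a factor in $J$, use the first two concentration bounds and $d\le p$.

At the end, $i=m-1$ and $l=j-1$. The third concentration bound then shows that $|\operatorname{tr}(N_1M)|$ is at most the right side of (8), except with probability $me^{-K'p}$. For large $K'$, a union bound over the nets in (F1) proves (8).

Now multiply (8) by $\kappa_J\prod_{k\notin J}\|x_k\|\le\kappa_Jd^{(m-j)/2}$. For $j=1$, the result is at most $K\sqrt p\,d^{m-1/2}\le Kpd^{m-1}$. For $j\ge2$, it is at most
$$K\big(p^{1/2+j/4}d^{m-j/2}+p^{3j/4}d^{m-j}\big).$$
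By (7), the first term is largest at $j=2$, where it equals $pd^{m-1}\le Kp^{3m/4}$. The second term is also at most $Kp^{3m/4}$.

So condition 2 holds with $\ell=Kp^{3m/4}$. Lemma C.1 gives
$$\operatorname{Price}(\mathcal H)\ge c\,d^{m/2}p^{-m/4}\ge c\,p^{\gamma_m}.\qquad∎$$

## E Proofs of the Corollaries

**Proof of Corollary 4.1.** Fix a good $\omega$ from Section D, with block form $\mathcal H^0$. Let $\mathcal N$ consist of the $\Theta(x)$ with $x$ in the event of condition 2. Put
$$\ell'=\Lambda^{1-m}\ell,\qquad\mathcal E=e_0^{\otimes m},\qquad\mathcal H=\mathcal H^0+4\ell'\mathcal E.$$
On $\mathcal N$ we have $S_{\mathcal H^0}\le\ell'$ and $1/2\le S_{\mathcal E}\le1$, so $S_{\mathcal H}\asymp\ell'$. Also $\|\mathcal E_J\|_{\rm inj}\le1$ and $\kappa_J\Lambda^{1-|J|}\le1$. Lemma B.2 therefore gives $L\asymp\ell'$, which is the first claim.

The added term changes $\langle\Theta(x),\mathcal H\rangle$ by the constant $4\ell'\Lambda$. The proof of Lemma C.1 is unaffected by this shift, and it gives the second claim. ∎

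**Proof of Corollary 4.2.** Let $f_1,\dots,f_{r-1}$ be the new basis vectors, and add $\Lambda\sum_lf_l^{\otimes m}$ to every $\Theta(x)$. The target, Lemma B.1(b) and the length bound in Lemma C.1 are unchanged. Lemma B.1(a) holds with least squares over rank $(r,\dots,r)$, because (3) holds with $(2r)^{m/2}$ in place of $2^{m/2}$. It remains to prove (4).

Let $u_k$ be the unit factors of $\Theta(x)$, and put $\mathbf U_k=[u_k,f_1,\dots,f_{r-1}]$. Let $\mathcal P$ project onto the sum over $k$ of the spaces of tensors that lie in $\operatorname{span}(\mathbf U_l)$ in every mode $l\ne k$. Its rank is at most $Kp$. Since $\mathcal H$ annihilates each $f_l$, the norm $\|\mathcal P\mathcal H\|_{\rm F}$ is the same as in the rank-one case.

Use the test from the upper bound in Section F.2 with this $\mathcal P$. An alternative $\Theta'$ that is accepted with probability at least $0.04$ satisfies (9). Its core $\mathcal G'=\Theta'\times_k\mathbf U_k^\top$ then has unfoldings whose $r$ singular values are all of order $\Lambda$. Since $\Theta'$ has Tucker rank at most $(r,\dots,r)$, it follows that
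$$\Theta'=\mathcal G'\times_k(\mathbf U_k+\mathbf D_k),\qquad\mathbf U_k^\top\mathbf D_k=0.$$
By (9), $\|\mathbf D_k\|_{\rm op}\le Kp^{1/4}/\Lambda$. Expand the product and use again that $\mathcal H$ annihilates the $f_l$. This gives
$$|\langle\Theta'-\mathcal P\Theta',\mathcal H\rangle|\le K\sum_{|J|\ge2}\kappa_J\Lambda^{1-|J|}\|\mathcal H_J\|_{\rm inj}.$$
The rest of the argument in Section F.2 now yields (4). ∎

## F Proof of Technical Lemmas

### F.1 Proof of Lemma B.1

Fix a reference tensor $\mathcal T_0$ and consider $n'$ observations. Put
$$b=(\mathcal T-\mathcal T_0)/\sigma,\qquad\theta=\sqrt{n'}\,b,\qquad g_i=(y_i-\langle\mathcal X_i,\mathcal T_0\rangle)/\sigma.$$
Compare the law of $(\mathcal X_i,g_i)$ with the *reverse model*, in which $g_i\sim N(0,1)$ and $\mathcal X_i=g_ib+Z_i$. The two laws differ only in the direction of $b$ and in $g_i$. With $a=\|b\|_{\rm F}$, the covariance matrices there are
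$$\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix}.$$
Their Kullback–Leibler divergence is $a^4/2$. By Pinsker's inequality, the full samples are within total variation $\|\theta\|_{\rm F}^2/(2\sqrt{n'})$. For $\|\theta\|_{\rm F}\le K\sqrt p$ and $n'\ge n/2$, this is as small as we wish when $K_0$ is large.

In the reverse model, a sufficient statistic consists of $g$ and
$$\sum_ig_i\mathcal X_i/\|g\|=\gamma\theta+Z,\qquad\gamma=\|g\|/\sqrt{n'}.$$
We have $1/2\le\gamma\le2$ except with probability $2e^{-cn'}$. By rescaling and adding noise, and up to the errors above, we can therefore pass from the sample to $N(\theta,4\mathbf I)$, and from $N(\theta,\mathbf I/4)$ to the sample.

(a) Let $\mathcal T_0$ be the least squares estimator of rank at most one, computed from the first $\lfloor n/2\rfloor$ observations. By (3) and (F1), the normalized differences of rank-one tensors have Gaussian width at most $K\sqrt p$.

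Gordon's (1988) theorem states that an $N$-row standard Gaussian matrix $\mathbf X$ satisfies $\inf_\Delta\|\mathbf X\Delta\|\ge\sqrt{N-1}-w-u$ over a set of unit vectors of width $w$, with probability at least $1-e^{-u^2/2}$. So $\|\mathbf X\Delta\|^2\ge cn\|\Delta\|_{\rm F}^2$ for all such differences, with probability tending to one.

For $\Delta=\mathcal T_0-\mathcal T$, optimality gives $\|\mathbf X\Delta\|^2\le2\langle\mathbf X^\top\xi,\Delta\rangle$. The array $\mathbf X^\top\xi/\|\xi\|$ is standard Gaussian, so (3) yields $\|\Delta\|_{\rm F}\le K\sigma\sqrt{p/n}$ with probability tending to one.

Apply the comparison above to the remaining $n'\ge n/2$ observations. Multiply the result by $\sqrt{n/n'}$, add $\sqrt n\,\mathcal T_0/\sigma$, and add noise to bring the variance to $8$.

(b) Take $n'=n$ and use $\Theta(0)$ as the reference. Then $\theta=\mathcal Lx+e$, where $\mathcal L$ is linear with $\|\mathcal L\|_{\rm op}\le\sqrt m$, and
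$$\|e\|_{\rm F}\le2^mp/\Lambda\le2^m/\sqrt{K_0}.$$
The covariance of $\mathcal L(x+\nu Z)$ is at most $\mathbf I/4$. Adding noise gives $N(\mathcal Lx,\mathbf I/4)$, which is within total variation $\|e\|_{\rm F}$ of $N(\theta,\mathbf I/4)$. Since $\|\theta\|_{\rm F}\le K\sqrt p$, the comparison applies. ∎

### F.2 Proof of Lemma B.2

**Lower bound.** Relabel the modes so that $J=[j]$, and assume $\mathcal H_J\ne0$. Let $F(x)$ be the value of (2) at $x$ minus its value at $0$. Put
$$\rho=c\,p^{-(j-2)_+/4}\Lambda^{1-j}\|\mathcal H_J\|_{\rm F}.$$
It suffices to find a prior on $x$ with two properties:

- the law of $x+\nu Z$ is within total variation $0.001$ of that of $\nu Z$;
- with probability at least $0.99$, both $|F(x)|\ge\rho$ and $\max_k\|x_k\|\le\sqrt p$.

Given such a prior, Lemma B.1(b) shows that, under $\Theta$, an honest interval contains a point at distance at least $\rho$ from $\langle\Theta,\mathcal H\rangle$ with probability at least $0.93$. It contains $\langle\Theta,\mathcal H\rangle$ with probability at least $0.95$. So its median length is at least $\rho$.

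Set $x_k=0$ for $k\notin J$, and let $c_0$ be small. For $j=1$, take $x_1=c_0\mathcal H_J/\|\mathcal H_J\|$.

For $j\ge2$, draw $z_3,\dots,z_j$ independently from $N(0,c_0^2p^{-1/2}\mathbf I)$. Let
$$M=\mathcal H_J(\cdot,\cdot,z_3,\dots,z_j)=\sum_i\mu_i\varphi_i\psi_i^\top$$
be a singular value decomposition. With independent uniform signs $\varepsilon_i$, put
$$(z_1,z_2)=c_0\sum_i\varepsilon_i\sqrt{\mu_i/\|M\|_{\rm F}}\,(\varphi_i,\psi_i).$$
Then $z_1^\top Mz_2=c_0^2\|M\|_{\rm F}$ and $\|z_1\|^2=\|z_2\|^2\le c_0^2\sqrt{p+1}$. Finally, let $x_k=t_kz_k$, with independent $t_k$ uniform on $[-1,1]$. The norm constraint holds with probability tending to one.

Condition on $t$ and $z_3,\dots,z_j$. By (F2) and $\cosh a\le e^{a^2/2}$, the first two blocks of $x+\nu Z$ have $\chi^2$-divergence at most $e^{2c_0^4/\nu^4}-1$ from pure noise. Given $t$ alone, the remaining blocks are independent centered Gaussian vectors, each with Kullback–Leibler divergence at most $c_0^4/\nu^4$ from pure noise. The triangle inequality and convexity give the first property.

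For the second property, note that $\|M\|_{\rm F}^2$ is a polynomial in $z_3,\dots,z_j$ with mean $(c_0^2p^{-1/2})^{j-2}\|\mathcal H_J\|_{\rm F}^2$. Given $z$, the function $F(x)$ is multi-affine in $t$, and its coefficient of $t_1\cdots t_j$ is $\Lambda^{1-j}c_0^2\|M\|_{\rm F}$. Its $L^2$ norm is at least $3^{-j/2}$ times this coefficient. Two applications of (F4) finish the argument.

**Upper bound.** Let $\mathcal P$ be the projection on the tangent space at $\Theta$. Its rank is $N=mp+1$, and
$$\|\mathcal P\mathcal H\|_{\rm F}=S_{\mathcal H}\le\sum_k\|\mathcal H_{\{k\}}\|.$$
With $Y$ from Lemma B.1(a), accept if
$$\|\mathcal P(Y-\Theta)\|_{\rm F}^2\le8N+K\sqrt N\quad\text{and}\quad|\langle Y-\Theta,\mathcal P\mathcal H\rangle|\le KS_{\mathcal H}.$$
For large $K$, the test accepts under $\Theta$ with probability at least $0.99$.

In the Gaussian model under $\Theta'$, put $a=\|\mathcal P(\Theta'-\Theta)\|_{\rm F}$. The first statistic has mean $8N+a^2$ and variance $128N+32a^2$. By Chebyshev's inequality, any $\Theta'$ accepted with probability at least $0.04$ satisfies
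$$\|\mathcal P(\Theta'-\Theta)\|_{\rm F}\le Kp^{1/4},\qquad|\langle\Theta'-\Theta,\mathcal P\mathcal H\rangle|\le KS_{\mathcal H}.\tag{9}$$

For such a rank-one $\Theta'$, put $t=\Theta'(u_1,\dots,u_m)$. Then $t\ge\Lambda/2$, and
$$\Theta'=t\bigotimes_k(u_k+a_k/t),\qquad a_k\perp u_k,\qquad\|a_k\|\le Kp^{1/4}.$$
Therefore
$$\langle\Theta'-\Theta,\mathcal H\rangle=\langle\Theta'-\Theta,\mathcal P\mathcal H\rangle+\sum_{|J|\ge2}t^{1-|J|}\mathcal H_J(a_J).$$
Its absolute value is at most the right side of the lemma, which we call $\rho'$.

Report $[\langle\Theta,\mathcal H\rangle-\rho',\langle\Theta,\mathcal H\rangle+\rho']$ on acceptance and $\mathbb R$ otherwise. This interval always covers when (9) holds. When (9) fails, it equals $\mathbb R$ with probability at least $0.959$. So it is honest, and its median length at $\Theta$ is $2\rho'$. ∎

### F.3 Proof of Lemma C.1

Let $\pi_{0,\omega}$ and $\pi_{1,\omega}$ be the conditional laws of $x$ given $\omega$. Let $a(\omega)$ be the total variation distance between the resulting laws of $x+\nu Z$. Let $b_0(\omega)$ and $b_1(\omega)$ be the conditional probabilities that the events in conditions 2 and 3 fail.

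The $\omega$-marginals are within total variation $\delta$. Hence
$$\mathbb E_0a\le2\delta,\qquad\mathbb E_0b_0\le\delta,\qquad\mathbb E_0b_1\le2\delta.$$
By Markov's inequality, $a+b_0+b_1\le0.01$ with probability at least $0.995$. Fix such an $\omega$. This choice does not involve $n$ or $\Lambda$.

Let $I$ be honest. Apply it to the sample generated from $x+\nu Z$ by Lemma B.1(b), multiply the result by $\Lambda^{m-1}$, and call it $\widetilde I$. Whenever $\max_k\|x_k\|\le\sqrt p$, the interval $\widetilde I$ covers $C(x)$ with probability at least $0.949$.

Under $\pi_{0,\omega}$, the interval $\widetilde I$ thus meets $(-\infty,D/3]$ with probability at least $0.949-b_0$. Under $\pi_{1,\omega}$, it meets $[2D/3,\infty)$ with probability at least $0.949-b_1$. It therefore does so under $\pi_{0,\omega}$ with probability at least $0.949-b_1-a$.

It follows that $|\widetilde I|\ge D/3$ with probability at least $0.88$ under $\pi_{0,\omega}$. Some $x$ in the event of condition 2 then has conditional probability at least $0.87$. By Lemma B.1(b), the actual interval has length at least $\Lambda^{1-m}D/3$ under $\Theta(x)$ with probability at least $0.86$. ∎
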